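# A short convergence proof of the inexact implicit method for general mixed quasi variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short, self-contained proof of the theorem of Bnouhachem and Noor that their self-adaptive inexact implicit method converges. The setting is theirs: a solvable problem in finite dimension, a homeomorphism $g$, a continuous $g$-monotone operator and a continuous skew-symmetric bifunction. The resolvent is defined by the variational inequality on which their analysis rests, and an example shows why this must be specified. The proof uses one nonincreasing sequence and one passage to the limit. It needs neither the continuity of the residual nor its monotonicity in the parameter.

**Keywords** General mixed quasi variational inequalities · Inexact implicit methods · Douglas–Rachford splitting · Variable parameter · Fejér monotonicity

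**Mathematics Subject Classification (2020)** 49J40 · 47H05 · 65K15

## 1 Introduction

General mixed quasi variational inequalities extend the classical variational inequality by a change of variable and by a nonsmooth term that depends on the solution. Implicit methods solve them through a sequence of nonlinear equations, and are relaxed forms of Douglas–Rachford splitting [10]. Noor [12] studied such a method for mixed variational inequalities, and He [7] studied an inexact one for general variational inequalities. Since the speed depends on a parameter $\rho$, Wang et al. [16] and He et al. [8] let $\rho$ vary during the iteration. Zeng and Yao [17] treated general mixed problems with summable absolute errors.

Bnouhachem and Noor [3, Theorem 4.2] proved convergence for skew-symmetric bifunctions, with a variable parameter and square-summable relative errors. Their proof first shows that the norm of the residual is monotone in $\rho$. It then derives a perturbed descent inequality for large indices, passes to the limit in the residual at a fixed parameter, and excludes a second cluster point by contradiction.

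Our aim is to prove the same theorem with less work. A single Cauchy–Schwarz inequality in the plane absorbs the error at every index, and leads to a nonincreasing sequence. We then take the limit in the inequality that defines the resolvent, so the residual never has to be studied as a function. Section 5 compares this argument with earlier ones and identifies the ideas taken from them.

## 2 Preliminaries

Let $H$ be a real Hilbert space, let $T,g:H\to H$, and let $\varphi:H\times H\to\mathbb R\cup\{+\infty\}$ be such that no function $\varphi(\cdot,u)$ is identically $+\infty$. The general mixed quasi variational inequality asks for $u^*\in H$ with

$$\langle Tu^*,g(v)-g(u^*)\rangle+\varphi(g(v),g(u^*))\ge\varphi(g(u^*),g(u^*)),\quad\forall v\in H.\tag{2.1}$$

The choice $\varphi(v,u)=f(v)$, with $f$ proper, convex and lower semicontinuous, gives the general mixed variational inequality. If moreover $g=I$ and $f$ is the indicator function of a closed convex set, we obtain the classical one.

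**Definition 2.1** $T$ is *$g$-monotone* if $\langle Tu-Tv,g(u)-g(v)\rangle\ge0$ for all $u,v\in H$.

**Definition 2.2** $\varphi$ is *skew-symmetric* if $\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v)$ for all $u,v\in H$.

**Definition 2.3** For $\rho>0$ and $z\in H$, the *resolvent* $J_\rho[z]$ is a point $p\in H$ such that

$$\langle p-z,v-p\rangle+\rho\varphi(v,p)\ge\rho\varphi(p,p),\quad\forall v\in H.\tag{2.2}$$

The *residual* is $r(u,\rho):=g(u)-J_\rho[g(u)-\rho Tu]$.

**Remark 2.1** Inequality (2.2) is formula (2.7) of [3], on which the analysis there is based. That paper also writes the resolvent as $(I+\rho\partial\varphi(\cdot,u))^{-1}$. The two descriptions agree when $u$ is the output $p$, and also when $\varphi(v,u)=f(v)$. If $u$ is instead frozen at the current iterate, then both (2.2) and the convergence theorem can fail; see Remark 5.1.

As in [3], the resolvent is part of the data of the method, and we use it only at the iterates. For $\varphi(v,u)=f(v)$ it is the proximal map. It also exists for all $z$ and $\rho$ when $\varphi$ is finite, continuous, skew-symmetric and convex in its first argument [2, 5].

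**Assumptions:**

- $H$ has finite dimension.
- $g$ is a homeomorphism of $H$ onto $H$.
- $T$ is continuous and $g$-monotone.
- $\varphi$ is skew-symmetric, $x\mapsto\varphi(x,x)$ is lower semicontinuous, and each $\varphi(v,\cdot)$ is upper semicontinuous.
- The set $S^*$ of solutions of (2.1) is not empty.

**Remark 2.2** These are the assumptions of [3], with the continuity of $\varphi$ weakened so that indicator functions are included. Continuity in each argument separately is also enough. Indeed, if $x_j\to x$ and $\varphi(x_j,x_j)\le M$, then $\varphi(x_i,x_j)+\varphi(x_j,x_i)\le2M$. Letting $j\to\infty$ and then $i\to\infty$ gives $\varphi(x,x)\le M$.

## 3 Basic results

Both (2.1) and (2.2) are statements about the diagonal subdifferential (see [9])

$$A(x):=\{y\in H:\ \varphi(x,x)+\langle y,v-x\rangle\le\varphi(v,x)\ \text{ for all }v\in H\}.$$

Since $g$ is onto, they give

$$u\in S^*\iff -Tu\in A(g(u)),\tag{3.1}$$

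$$r(u,\rho)/\rho-Tu\in A\big(g(u)-r(u,\rho)\big).\tag{3.2}$$

**Lemma 3.1** *The operator $A$ is monotone and its graph is closed.*

*Proof* Let $y\in A(x)$ and $y'\in A(x')$. Then $\varphi(x,x)$ and $\varphi(x',x')$ are finite. Adding the two defining inequalities, with $v=x'$ and $v=x$ respectively, we get

$$\langle y-y',x-x'\rangle\ge\varphi(x,x)+\varphi(x',x')-\varphi(x',x)-\varphi(x,x')\ge0.$$

For each $v$, the left side of the inequality defining $A$ is lower semicontinuous in $(x,y)$ and the right side is upper semicontinuous. The inequality is therefore preserved under limits. □

## 4 Inexact implicit method and convergence analysis

Let $\tau_k,\eta_k\ge0$ satisfy $\sum\tau_k<\infty$ and $\sum\eta_k^2<\infty$. The method of [3] is the following.

**Step 0.** Choose $\gamma\in[1,2)$, $\alpha>0$, $\rho_0>0$ and $u^0\in H$. Put $k=0$.

**Step 1.** Compute $r_k:=r(u^k,\rho_k)$.

**Step 2.** Find $u^{k+1}$ with

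$$\big\|g(u^{k+1})+\rho_kTu^{k+1}-\big(g(u^k)+\rho_kTu^k-\gamma r_k\big)\big\|\le\eta_k\|r_k\|.\tag{4.1}$$

**Step 3.** With $\omega_k=\rho_k\|Tu^{k+1}-Tu^k\|/\|g(u^{k+1})-g(u^k)\|$, put

$$\rho_{k+1}=\begin{cases}(1+\tau_k)\rho_k,&\text{if }\omega_k<1/(1+\alpha),\\ \rho_k/(1+\tau_k),&\text{if }\omega_k>1+\alpha,\\ \rho_k,&\text{otherwise.}\end{cases}$$

Increase $k$ by one and return to Step 1.

In practice one stops when $\|r_k\|$ is small. The convergence theorem concerns the infinite sequence.

**Remark 4.1** With $C=\prod(1+\tau_k)<\infty$, Step 3 gives $\rho_0/C\le\rho_k\le C\rho_0$. The method therefore satisfies

$$0<\gamma<2,\qquad 0<\rho_{k+1}\le(1+\tau_k)\rho_k,\qquad\sum\rho_k^2=\infty.\tag{4.2}$$

We use nothing else about $\gamma$ and $\rho_k$. The bound $\rho_k\le C\rho_0$ already follows from (4.2).

Put

$$c:=\frac{\gamma(2-\gamma)}2,\qquad q_k:=(1+\tau_k)^2\Big(1+\frac{\eta_k^2}{c}\Big),\qquad P_k:=\prod_{j\ge k}q_j.$$

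The summability conditions give $1\le P_k\le P_0<\infty$.

**Theorem 4.1** *Let the Assumptions, (4.1) and (4.2) hold. For $u^*\in S^*$, define*

$$E_k(u^*):=P_k\,\|g(u^k)-g(u^*)+\rho_k(Tu^k-Tu^*)\|^2.$$

*Then, for every $k\ge0$,*

$$\|g(u^k)-g(u^*)\|^2\le E_k(u^*)\qquad\text{and}\qquad E_{k+1}(u^*)\le E_k(u^*)-c\|r_k\|^2.\tag{4.3}$$

*Proof* Write $a_k=g(u^k)-g(u^*)$, $b_k=Tu^k-Tu^*$ and $d_k=a_k+\rho_kb_k$. Since $\langle a_k,b_k\rangle\ge0$, the quadratic polynomial $\rho\mapsto\|a_k+\rho b_k\|^2$ has nonnegative coefficients for every $k$. This gives the first inequality in (4.3), and also

$$\|d_{k+1}\|\le(1+\tau_k)\|a_{k+1}+\rho_kb_{k+1}\|.\tag{4.4}$$

By (3.1), (3.2) and the monotonicity of $A$,

$$0\le\langle r_k-\rho_kb_k,\,a_k-r_k\rangle+\rho_k\langle a_k,b_k\rangle=\langle d_k,r_k\rangle-\|r_k\|^2,$$

and hence

$$\|d_k-\gamma r_k\|^2\le\|d_k\|^2-2c\|r_k\|^2.\tag{4.5}$$

By (4.1), the vector $a_{k+1}+\rho_kb_{k+1}$ lies within $\eta_k\|r_k\|$ of $d_k-\gamma r_k$. Using in turn (4.4), the Cauchy–Schwarz inequality in $\mathbb R^2$ and (4.5), we obtain

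$$\begin{aligned}\|d_{k+1}\|^2&\le(1+\tau_k)^2\big(\|d_k-\gamma r_k\|+\eta_k\|r_k\|\big)^2\\&\le q_k\big(\|d_k-\gamma r_k\|^2+c\|r_k\|^2\big)\\&\le q_k\big(\|d_k\|^2-c\|r_k\|^2\big).\end{aligned}\tag{4.6}$$

Multiply by $P_{k+1}$ and use $P_{k+1}q_k=P_k\ge1$. □

**Theorem 4.2** *Under the Assumptions, every sequence $\{u^k\}$ satisfying (4.1) and (4.2), with the residual of Definition 2.3, converges to a solution of (2.1). In particular, this holds for the sequence generated by Steps 0–3.*

*Proof* Apply (4.3) with any $u^*\in S^*$. It shows that $\sum\|r_k\|^2<\infty$ and that $\{g(u^k)\}$ stays in a closed ball. Thus $r_k\to0$, and $\{u^k\}$ stays in the image of that ball under $g^{-1}$, which is compact. Since $\sum\rho_k^2=\infty$, we have $\liminf\|r_k\|/\rho_k=0$. Choose a subsequence along which $r_k/\rho_k\to0$ and $u^k$ tends to some $\bar u$.

Passing to the limit in (3.2) along this subsequence gives $-T\bar u\in A(g(\bar u))$ by Lemma 3.1. Hence $\bar u\in S^*$, and (4.3) applies with $u^*=\bar u$. The sequence $E_k(\bar u)$ is nonincreasing, and it tends to $0$ along the subsequence because $P_k$ and $\rho_k$ are bounded. So the whole sequence $E_k(\bar u)$ tends to $0$. By (4.3), $g(u^k)\to g(\bar u)$, and therefore $u^k\to\bar u$. □

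## 5 Relationship to some existing proofs

The only earlier proof of the full statement that we know is the one in [3]. We compare our argument with it and with the closest related ones.

- *Proof of Bnouhachem and Noor* [3]. We keep the quantity $\|d_k\|$, the inequality $\langle d_k,r_k\rangle\ge\|r_k\|^2$ and the estimate (4.4). These appear in [3] and belong to the line of work [7, 12, 16]. They are proved in full above. Three other parts of that proof are no longer needed.

  1. The comparison of $\|r(u,\rho)\|$ for two values of $\rho$ [3, Lemma 3.1, (3.1)–(3.9)], the longest lemma of that paper, is removed. So are the fixed-point characterization of solutions and the continuity of $r(\cdot,\rho)$, which [3] uses without detailed proof. The closedness of the graph of $A$ replaces all three.
  2. The error is never expanded inside a square. The chain (4.6) replaces the separate estimates [3, (4.8)–(4.11)], and it holds from $k=0$, with no threshold index.
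  3. The product bound, the summation of the perturbation terms and the argument with two cluster points in [3, Theorem 4.2] are replaced by the monotonicity of $E_k$.

  The shorter proof also gives more. It allows every $\gamma\in(0,2)$, and it allows $\rho_k\to0$ subject to (4.2), whereas [3] uses $\inf\rho_k>0$.

- *Proofs for Douglas–Rachford splitting* [1, 11, 15]. Svaiter's streamlined proof [15] treats the exact, unrelaxed method with a fixed parameter. Lorenz and Tran-Dinh [11] allow a variable parameter with a positive limit, by means of an auxiliary lemma on sequences and a quasi-Fejér argument. Atenas et al. [1] treat the same iteration through relocation of fixed points and a parametric demiclosedness principle. These results concern two set-valued operators in an arbitrary Hilbert space, and are more general than ours in that respect. They do not include the error criterion (4.1).

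- *Classical ingredients.* Square-summable relative tolerances were used for the proximal point method by Han and He [6], and the condition $\sum\rho_k^2=\infty$ by Brézis and Lions [4]. Rescaling a perturbed descent inequality by a product is the device of Robbins and Siegmund [13]. Identifying a cluster point through the graph of a monotone operator, and then using it as the reference point, is the usual Fejér argument; see [14, 15]. Our contribution is the treatment of the error in (4.6) and the arrangement of these ingredients into a short proof.

**Remark 5.1** The theorem is false if the second argument of $\varphi$ in the resolvent is frozen at the current iterate. Take $H=\mathbb R$, $g=T=I$, $\varphi(v,u)=3uv$, $\rho_0=1$, $\eta_k=0$ and $u^0\ne0$. All the assumptions of [3] hold, and $S^*=\{0\}$. Since $\omega_k=\rho_k$, Step 3 keeps $\rho_k=1$.

The frozen resolvent is $(I+\partial\varphi(\cdot,u))^{-1}[z]=z-3u$, which violates (2.2) at $z=0$ for $u\ne0$. It gives $r_k=4u^k$ and $u^{k+1}=(1-2\gamma)u^k$, and this sequence diverges for every $\gamma\in[1,2)$. With Definition 2.3 we get instead $r_k=u^k$ and $u^{k+1}=(1-\gamma/2)u^k\to0$.
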